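# How many predictions can one perturbation change?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segmentation networks, multi-task models and perceptual hashes attach many labels to one input, and an attacker has to corrupt them with a single shared perturbation. It has been argued that this makes such models robust. How much protection can $k$ outputs provide? We answer this question for arbitrary predictors on the unit cube. The answer is tight up to absolute constants for every $\ell_p$-norm with $1\le p\le\infty$, every dimension, every $k$ and every budget. In high dimensions, a Euclidean perturbation of size $\epsilon\le\sqrt k$ can change on the order of $(k\epsilon)^{2/3}$ of the $k$ balanced labels of any predictor. This happens with essentially the probability that isoperimetry guarantees for changing one label. An explicit predictor shows that no larger order can be guaranteed, even at a single input.

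## 1 Introduction

The limits of robustness for one classifier are well understood. If no label occupies more than half of the cube $[0,1]^n$, then most points can be relabeled by a perturbation of constant Euclidean length. Many models, however, return thousands of labels at once. Each label can be attacked separately, but these attacks may point in different directions, and the adversary submits only one input. Is there safety in numbers?

This paper determines how many labels must give way together. We assume nothing about the architecture, the smoothness of the decision boundaries, or the dependence between outputs.

Here is a special case. Suppose a predictor assigns $k$ labels to each point of $[0,1]^n$, and no label of any output occupies more than half of the cube. Let $3\le\epsilon\le\sqrt k$. Then all but an $e^{-\epsilon^2/72}$ fraction of inputs admit a perturbation of $\ell_2$-norm at most $\epsilon$ that changes at least a constant times $(k\epsilon)^{2/3}$ labels. Conversely, if $k\le n$, there is such a predictor for which no perturbation of this size changes more than $\lceil 9(k\epsilon)^{2/3}\rceil$ labels. At a fixed budget, the best possible fraction of corrupted outputs therefore decays like $k^{-1/3}$.

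Section 3 presents the argument for Gaussian inputs. Sections 4 and 5 give matching bounds on the cube, and Section 6 derives a lower bound on adversarial risk for any data distribution with bounded density.

### 1.1 Background: from one label to many

Isoperimetric limits on robustness were developed by Gilmer et al. (2018), Fawzi et al. (2018), Mahloujifar et al. (2019), Shafahi et al. (2019) and Dohmatob (2019). These results concern a single decision. If we treat a vector of labels as one class, they show that at least one entry changes. If the outputs are independent fair bits, applying isoperimetry to the level sets of their sum gives order $\epsilon\sqrt k$ changes. As we will see, this is far from the truth.

Shared perturbations have been used against segmentation and detection (Xie et al., 2017) and against perceptual hashing (Jain et al., 2022). On the defensive side, Mao et al. (2020) argued that adding tasks improves robustness. In their first-order analysis, uncorrelated task gradients make the sensitivity of the average loss decay like $k^{-1/2}$. Ghamizi et al. (2022) found that the benefit depends strongly on which tasks are added. Schuchardt et al. (2021; 2023) introduced *collective* certificates, which bound the number of outputs of a given model that one perturbation can change. These works do not say how small that number can be for the best model, and to our knowledge this question has remained open.

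The closest quantitative results concern one particular predictor, the signs of independent Gaussian hyperplanes. There the exponent $2/3$ appears in upper bounds for binary embeddings (Oymak & Recht, 2015) and for activation patterns of wide networks (Allen-Zhu et al., 2019). Dirksen et al. (2022) and Dirksen & Strachan (2025) proved lower bounds with this exponent using the Dvoretzky–Milman theorem. Their proofs rely on the outputs being linear thresholds with independent random normals. We show that no predictor escapes the exponent, and we find its counterpart in every norm.

Besides isoperimetry, we use two classical devices. One is the Maurey–Pisier method of integrating along a random path (Pisier, 1986). The other is approximating a map by extending it from a net with Kirszbraun's theorem (see Benyamini & Lindenstrauss, 2000, Chapters 1–2), for which we prove a local version.

### 1.2 Notation

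The input space $\Omega$ carries a probability measure $\mu$. It is either $\mathbb R^n$ with the standard Gaussian measure or $[0,1]^n$ with the volume $\operatorname{vol}$. We write $\Phi$ for the standard normal distribution function, and recall that $\Phi(-z)\le\frac12e^{-z^2/2}$ for $z\ge0$. The Hamming distance $H(y,y')$ counts the positions where two label vectors differ. For $p=\infty$, we read $1/p$ as $0$ and $p/(p+1)$ as $1$.

## 2 Problem setup

A *predictor with $k$ outputs* is a Borel map $F=(F_1,\dots,F_k):\Omega\to\Sigma^k$, where $\Sigma$ is a finite label set of any size. We abbreviate $\Delta(x,x')=H(F(x),F(x'))$.

**Definition 1.** The *collective susceptibility* of $F$ at $x$, for a budget $\epsilon>0$ in the $\ell_p$-norm, is
$$S_\epsilon(x)=\max\{\Delta(x,\hat x):\ \hat x\in\Omega,\ \|x-\hat x\|_p\le\epsilon\}.$$

Thus $S_\epsilon(x)$ is the largest number of labels that one perturbation of $x$ can change. Its superlevel sets are projections of Borel sets, so they are Lebesgue measurable.

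A constant predictor is perfectly robust, so any lower bound must depend on how much the outputs vary.

**Definition 2.** The *diversity* of $F$ is the largest integer $D$ such that $\Pr[\Delta(X,X')\ge D]\ge1/3$, where $X,X'$ are independent with law $\mu$. We call $F$ *balanced* if $\mu\{F_i=a\}\le1/2$ for every output $i$ and label $a$.

A balanced predictor has $\mathbb E\,\Delta(X,X')\ge k/2$. Since $\Delta\le k$, it follows that $D\ge k/4$.

## 3 A first case: Gaussian inputs

We start with Gaussian inputs and the $\ell_2$-norm, where the argument is shortest. The three lemmas of this section hold on the cube as well.

The first is the isoperimetric inequality. The Gaussian case is due to Sudakov & Tsirelson (1974) and Borell (1975). The cube case follows by applying $\Phi$ to each coordinate (Ledoux, 2001), and we use the form given by Shafahi et al. (2019, Lemma 3).

**Lemma 1 (Isoperimetry).** *Let $\mathcal E\subset\Omega$ be a Borel set with $\mu(\mathcal E)\ge\Phi(\alpha)$, and let $r>0$. The set of points within $\ell_2$-distance $r$ of some point of $\mathcal E$ has measure at least $\Phi(\alpha+r)$ in the Gaussian case, and at least $\Phi(\alpha+\sqrt{2\pi}\,r)$ on the cube.*

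Given Lemma 1, it is enough to find a set of moderate measure on which many labels can be changed together. We find it by walking from one random input to another.

**Definition 3.** A *mixing path* is a random Lipschitz curve $\Gamma:[0,1]\to\Omega$ with the following properties.

- The endpoints $\Gamma(0)$ and $\Gamma(1)$ are independent, and every $\Gamma(s)$ has law $\mu$.
- For almost every $s$, the velocity $\Gamma'(s)$ is independent of $\Gamma(s)$, and $\mathbb E|\langle a,\Gamma'(s)\rangle|\le2\|a\|_2$ for all $a\in\mathbb R^n$.

For independent standard Gaussian vectors $X,X'$, the Maurey–Pisier curve $\Gamma(s)=X\cos\frac{\pi s}2+X'\sin\frac{\pi s}2$ is a mixing path. Its velocity is $\pi/2$ times a standard Gaussian vector independent of $\Gamma(s)$.

The next lemma is our main tool. It limits how many labels can change along a path that stays in a region of low susceptibility. It involves neither $n$ nor $k$.

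**Lemma 2 (An isoperimetric inequality for many labels).** *Let $\mathcal A$ be relatively open in $\Omega$, and let $m,r>0$. Suppose that $\Delta(x,x')\le m$ for all $x,x'\in\mathcal A$ with $\|x-x'\|_2\le r$. Then every mixing path satisfies*
$$\mathbb E\big[\Delta(\Gamma(0),\Gamma(1))\,\mathbf 1\{\Gamma\subset\mathcal A\}\big]\le128\,m+2048\,\frac{m^{3/2}}r .$$

The proof is in Appendix A. It replaces the hard labels by continuous scores with local Lipschitz constant $O(\sqrt m/r)$, in such a way that only $O(m)$ outputs are undecided at any point. An output can pass from one label to another only while it is undecided. The product of the two quantities gives the term $m^{3/2}/r$.

If the right side is small compared with the diversity, the path must often leave $\mathcal A$. The third lemma, proved in Appendix B, turns this into a statement about measure.

**Lemma 3 (From paths to measure).** *Let $F$ have diversity $D\ge1$, let $p\ge2$, and let $m,\rho>0$. Put $\mathcal B=\{S_\rho>m\}$ and $\mathcal A=\Omega\setminus\overline{\mathcal B}$. Suppose that some mixing path satisfies*
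$$\mathbb E\big[\Delta(\Gamma(0),\Gamma(1))\,\mathbf 1\{\Gamma\subset\mathcal A\}\big]\le D/6.\tag{1}$$
*Then there is a relatively open set $\mathcal E$ with $\mu(\mathcal E)\ge\rho/(6\rho+12)$ such that $S_{3\rho}(x)>m/2$ whenever $x$ is within $\ell_p$-distance $\rho$ of a point of $\mathcal E$.*

**Theorem 1 (Collective susceptibility for Gaussian inputs).** *Let $F$ be a predictor on Gaussian space with diversity $D\ge1$. Let $p=2$ and $\epsilon>0$. A standard Gaussian input $X$ satisfies*
$$S_\epsilon(X)>\frac1{4000}\min\{D,(D\epsilon)^{2/3}\}$$
*with probability at least $\epsilon/(6\epsilon+36)$. If $\epsilon\ge3$, the probability is also at least $\Phi(\epsilon/3-2)$.*

*Proof.* Set $\rho=\epsilon/3$ and $m=\min\{D,(D\epsilon)^{2/3}\}/2000$, and define $\mathcal A$ as in Lemma 3. Points of $\mathcal A$ have $S_\rho\le m$, so Lemma 2 applies with $r=\rho$. Its bound is at most
$$\frac{128}{2000}D+\frac{3\cdot2048}{2000^{3/2}}D\le\frac D6 .$$
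Lemma 3 now gives a set $\mathcal E$ of measure at least $\epsilon/(6\epsilon+36)$ on which $S_\epsilon>m/2$.

If $\epsilon\ge3$, then $\mu(\mathcal E)\ge1/18>\Phi(-2)$. By Lemma 1, the points within distance $\rho$ of a point of $\mathcal E$ have measure at least $\Phi(\rho-2)$. These points also satisfy $S_\epsilon>m/2$. ∎

Theorem 1 also covers data of the form $g(X)$ for an $L$-Lipschitz generator $g$, as studied by Fawzi et al. (2018). It suffices to apply the theorem to $F\circ g$ with budget $\epsilon/L$. The perturbed input then stays in the range of $g$.

## 4 What happens on the cube, in other norms?

For inputs in $[0,1]^n$, the exponent depends on the norm. Given $1\le p\le\infty$ and $\epsilon>0$, define
$$q=\max(p,2),\qquad\bar\epsilon=\epsilon\,n^{1/q-1/p},$$
$$M(D,\epsilon)=\min\Big\{D,\ \max\big\{(D\bar\epsilon)^{q/(q+1)},\ D\epsilon\,n^{-1/p}\big\}\Big\}.\tag{2}$$
When $p\ge2$, we have $q=p$ and $\bar\epsilon=\epsilon$. The function $M$ is nondecreasing in $D$, and $M(\lambda D,\epsilon)\ge\lambda M(D,\epsilon)$ for $0\le\lambda\le1$.

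**Theorem 2 (Collective susceptibility on the cube).** *Let $c=5\cdot10^{-6}$, and let $F$ be any predictor on $[0,1]^n$ with diversity $D\ge1$. For every $1\le p\le\infty$ and $\epsilon>0$,*
$$\operatorname{vol}\{S_\epsilon>c\,M(D,\epsilon)\}\ge\frac{\bar\epsilon}{6\bar\epsilon+36}.\tag{3}$$
*If $p<\infty$ and $\bar\epsilon\ge3$, then also*
$$\operatorname{vol}\{S_\epsilon>c\,M(D,\epsilon)\}\ge1-\tfrac12\exp\!\big(-(\bar\epsilon/3)^q/8\big).\tag{4}$$

For $p>2$, comparing norms would give only the exponent $2/3$. To reach $p/(p+1)$, the attack must also move each coordinate very little. We arrange this by building a mixing path from short pieces, each confined to a small box, and applying Lemma 2 inside each box. The details are in Appendix C.

## 5 Can the bounds be improved?

Theorem 2 guarantees both a number of labels and a probability. Neither can be improved beyond absolute constants.

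**Theorem 3 (Optimal predictors).** *Fix $n,k\ge1$, $1\le p\le\infty$ and $\epsilon>0$. Each of the following holds for some balanced predictor on $[0,1]^n$ with $k$ binary outputs.*

1. *$S_\epsilon(x)\le\lceil9M(k,\epsilon)\rceil$ at every input $x$.*
2. *$\operatorname{vol}\{S_\epsilon>0\}\le3\bar\epsilon$.*
3. *If $2\le p<\infty$ and $g=\lceil(4\epsilon)^p\rceil\le n$, then $\operatorname{vol}\{S_\epsilon=0\}\ge4^{-g}$. If $p<2$, then $\operatorname{vol}\{S_\epsilon=0\}\ge2\Phi(-\sqrt{12}\,\bar\epsilon)-o(1)$ as $n\to\infty$ with $\bar\epsilon$ fixed.*

The first predictor extracts about $\min\{M(k,\epsilon),n\}$ features and places evenly staggered decision boundaries on each. With fewer features, the boundaries would be crowded together. With more, the adversary could profit by crossing one nearby boundary in every feature. The proof is in Appendix D.

We can now answer the question in the title. For an integer $m\ge1$, let $P^*(m)$ be the infimum of $\operatorname{vol}\{S_\epsilon\ge m\}$ over all balanced predictors with $k$ outputs.

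**Corollary.** *For all $n$, $k$, $p$ and $\epsilon$,*
$$\frac{\bar\epsilon}{6\bar\epsilon+36}\le P^*(m)\le\min\{3\bar\epsilon,1\}\quad\text{if } m\le\Big\lceil\frac c4M(k,\epsilon)\Big\rceil,$$
*and $P^*(m)=0$ if $m>\lceil9M(k,\epsilon)\rceil$.*

This follows from Theorems 2 and 3, since $D\ge k/4$ and $S_\epsilon$ is an integer. Up to the order $M(k,\epsilon)$, changing $m$ labels can be guaranteed about as often as changing one. Beyond that order, it cannot be guaranteed anywhere.

The outputs of the first predictor in Theorem 3 are correlated, but the rate does not depend on this. Let $k\le n$ and $2\le p<\infty$, and take the independent outputs $F_i(x)=\mathbf 1\{x_i>1/2\}$. For any $t>0$, a changed output has either $|x_i-1/2|\le t$ or $|x_i-\hat x_i|>t$. Hence $\mathbb E\,S_\epsilon\le2kt+(\epsilon/t)^p$. Choosing $kt=(k\epsilon)^{p/(p+1)}$ gives $\mathbb E\,S_\epsilon\le3(k\epsilon)^{p/(p+1)}$ for every $\epsilon$.

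## 6 What if the data is not uniform?

Suppose the data has a density bounded by $U$. Then (4) holds under the data distribution, with the exponential term multiplied by $U$. However, the diversity in Theorem 2 is measured on uniform inputs, and a designer might try to make the predictor constant away from the data. The next result rules this out. Its assumptions concern only the task.

**Theorem 4 (Adversarial risk with many labels).** *Let $(X,Y)\in[0,1]^n\times\Sigma^k$ be a labeled example, where $X$ has density at most $U$. Suppose that the true labels of two independent examples satisfy $\Pr[H(Y,Y')\ge D]\ge1/3$ for some $D\ge1$. Let $1\le p<\infty$, and assume $(\bar\epsilon/3)^q\ge\max\{1,8\log U\}$. Then every predictor $F$ satisfies*
$$\mathbb E\max_{\hat x\in[0,1]^n,\ \|\hat x-X\|_p\le\epsilon}H(F(\hat x),Y)\ \ge\ \frac c8\,M(D,\epsilon).$$

The proof is in Appendix E. The density bound determines the budget at which the guarantee begins, but it does not reduce the number of errors. The order is attained when $X$ is uniform and $Y$ is produced by the first predictor of Theorem 3.

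## 7 Discussion: What do the bounds leave open?

**Concentrated data.** Natural images may have a very large $U$, in which case Theorem 4 requires a large budget. Theorem 1 still applies if the data comes from a Lipschitz generator.

**Rarely varying labels.** The lower bounds depend on $D$ rather than $k$. A tagger with a million possible tags, only ten of which are active on any input, has diversity at most twenty.

**Sparse attacks and very small budgets.** We do not settle the $\ell_0$ case. Also, the optimal *mean* of $S_\epsilon$ over balanced predictors has order $M(k,\epsilon)$ when $\bar\epsilon\ge1$, but the Corollary does not determine this mean when $\bar\epsilon\ll1$.

**Computation and constants.** Our proofs show that the perturbations exist, but give no efficient way to find them. We have not optimized the constants, so the theorems describe scaling and are not numerical predictions for present models.

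## 8 The roles of dimension and norm

Until it reaches $k$, the optimal number of changed labels is the larger of the two entries in the relevant row below.

| Norm | High-dimensional term | Low-dimensional term |
|---|---|---|
| $\ell_1$ | $(k\epsilon/\sqrt n)^{2/3}$ | $k\epsilon/n$ |
| $\ell_2$ | $(k\epsilon)^{2/3}$ | $k\epsilon/\sqrt n$ |
| $\ell_\infty$ | $k\epsilon$ | $k\epsilon$ |

In the $\ell_2$-norm, extra dimensions help the defender until $n$ reaches $(k\epsilon)^{2/3}$, because they leave room to spread out the decision boundaries. Beyond that point, they do not change the order of the optimum. In the $\ell_\infty$-norm, the optimal fraction of changed labels has order $\min\{\epsilon,1\}$, however many dimensions or outputs there are.

## 9 So, is there safety in numbers?

There is some. At a large constant Euclidean budget, each balanced output can be attacked at almost every input. Even so, a high-dimensional predictor can ensure that any one perturbation changes only a vanishing fraction of its outputs. That fraction is at best of order $k^{-1/3}$. The $k^{-1/2}$ rate suggested by linearizing the loss cannot be achieved for labels, and no collective certificate can promise it.

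## A Proof of Lemma 2

Represent a label $a$ by the *label point* $e_a/\sqrt2\in\mathbb R^\Sigma$, so that distinct label points are at distance $1$. Let $f_i(x)$ be the label point of $F_i(x)$, and let $f=(f_1,\dots,f_k)$. Then
$$\|f(x)-f(x')\|_2^2=\Delta(x,x').$$

We use the theorem of Kirszbraun (1934): *an $L$-Lipschitz map from any subset of a Euclidean space into another Euclidean space has an $L$-Lipschitz extension to the whole space.* Our hypothesis says nothing about distant pairs, and $\mathcal A$ need not be convex or connected. We therefore need a local version.

**Lemma 4 (Local smoothing).** *Under the hypothesis of Lemma 2, put $h=r/8$ and $L=\sqrt m/h$. There is a map $G=(G_1,\dots,G_k):\mathcal A\to(\mathbb R^\Sigma)^k$ with $\|G(x)-f(x)\|_2^2\le4m$ for all $x\in\mathcal A$, and*
$$\|G(x)-G(x')\|_2\le L\|x-x'\|_2\quad\text{whenever }\|x-x'\|_2\le3h.\tag{5}$$

*Proof.* Let $\mathcal T$ be a maximal subset of $\mathcal A$ whose points are at mutual distance at least $h$. For each $x\in\mathcal A$, choose $\pi(x)\in\mathcal T$ with $\|x-\pi(x)\|_2<h$. Call a map $G$ on a set $\mathcal P$ *admissible* if $\mathcal T\subset\mathcal P\subset\mathcal A$, if $G=f$ on $\mathcal T$, and if (5) holds on $\mathcal P$.

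The restriction of $f$ to $\mathcal T$ is admissible. Indeed, if $h\le\|x-x'\|_2\le3h$, then $\|f(x)-f(x')\|_2\le\sqrt m=Lh$.

Every admissible map satisfies
$$\|G(x)-f(\pi(x))\|_2\le Lh=\sqrt m\qquad(x\in\mathcal P).\tag{6}$$
This doubles the range of (5). If $x,x'\in\mathcal P$ and $3h<\|x-x'\|_2\le6h$, then $\|\pi(x)-\pi(x')\|_2\le8h=r$, and so
$$\|G(x)-G(x')\|_2\le2\sqrt m+\|f(\pi(x))-f(\pi(x'))\|_2\le3Lh\le L\|x-x'\|_2 .$$

Now let $z\in\mathcal A\setminus\mathcal P$. The points of $\mathcal P$ within distance $3h$ of $z$ form a set of diameter at most $6h$, so $G$ is $L$-Lipschitz on that set. Kirszbraun's theorem supplies a value $G(z)$ that keeps it $L$-Lipschitz there. No other pairs involving $z$ are constrained by (5), so the extended map is admissible.

The union of a chain of admissible maps is admissible. By Zorn's lemma there is a maximal one, and by the previous paragraph its domain is $\mathcal A$. Finally, (6) and $\|f(x)-f(\pi(x))\|_2\le\sqrt m$ give $\|G(x)-f(x)\|_2\le2\sqrt m$. ∎

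We also need to know how much a scalar function varies along a mixing path.

**Lemma 5.** *Let $u\ge0$ be locally $L$-Lipschitz on a relatively open set $\mathcal A\subset\Omega$. Every mixing path satisfies*
$$\mathbb E\int_{\{s:\,\Gamma(s)\in\mathcal A\}}|(u\circ\Gamma)'(s)|\,ds\le2L\,\mu\{x\in\mathcal A:u(x)>0\}.$$

*Proof.* The measure $\mu$ has a density, and the boundary of $\Omega$ is null. By Rademacher's theorem, $\mu$-almost every point of $\mathcal A$ is an interior point at which $u$ is differentiable. At such a point $\|\nabla u\|_2\le L$. If $u=0$ there, the point is a minimum and $\nabla u=0$.

For almost every $s$, the chain rule gives $(u\circ\Gamma)'(s)=\langle\nabla u(\Gamma(s)),\Gamma'(s)\rangle$ almost surely on the event $\Gamma(s)\in\mathcal A$. Condition on $\Gamma(s)$, apply Definition 3, and integrate over $s$. ∎

We can now prove Lemma 2. Take $G$ from Lemma 4, so that $L=8\sqrt m/r$. Call output $i$ *undecided* at $x\in\mathcal A$ if $\|G_i(x)-f_i(x)\|_2>1/4$. Since $\|G(x)-f(x)\|_2^2\le4m$, at most $64m$ outputs are undecided at any point. Define
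$$v_i(x)=\max\Big\{0,\ \min_{a\in\Sigma}\big\|G_i(x)-e_a/\sqrt2\big\|_2-\tfrac14\Big\}.$$
Each $v_i$ is locally $L$-Lipschitz and is positive only where output $i$ is undecided. Hence
$$\sum_i\mu\{x\in\mathcal A:v_i(x)>0\}\le64m.\tag{7}$$

Suppose $\Gamma\subset\mathcal A$. At most $128m$ outputs are undecided at one or both endpoints. Consider any other output $i$ whose labels at the two endpoints differ.

The continuous curve $G_i\circ\Gamma$ starts within $1/4$ of one label point and ends within $1/4$ of another. At some time it is at distance exactly $1/2$ from the first label point, and hence at distance at least $1/2$ from all of them. So $v_i\circ\Gamma$ starts at $0$, reaches at least $1/4$, and returns to $0$. Its total variation is at least $1/2$.

On the event $\Gamma\subset\mathcal A$, we therefore have
$$\Delta(\Gamma(0),\Gamma(1))\le128m+2\sum_i\int_{\{s:\,\Gamma(s)\in\mathcal A\}}|(v_i\circ\Gamma)'(s)|\,ds .$$
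The right side is defined and nonnegative for every path. By Lemma 5 and (7), its expectation is at most
$$128m+2\cdot2L\cdot64m=128m+2048\,m^{3/2}/r.\qquad∎$$

## B Proof of Lemma 3

The endpoints of $\Gamma$ are independent with law $\mu$, so their labels differ in at least $D$ places with probability at least $1/3$. The left side of (1) is thus at least $D\,(1/3-\Pr[\Gamma\text{ meets }\overline{\mathcal B}])$. It follows that $\Gamma$ meets $\overline{\mathcal B}$ with probability at least $1/6$. In particular, $\mathcal B$ is nonempty.

Let $d(x)$ be the $\ell_2$-distance from $x$ to $\mathcal B$. Put $\mathcal E=\{d<\rho\}$ and $u=\max\{0,1-d/\rho\}$. The function $u$ is $1/\rho$-Lipschitz, equals $1$ on $\overline{\mathcal B}$, and vanishes outside $\mathcal E$. If $\Gamma$ meets $\overline{\mathcal B}$, then
$$1\le u(\Gamma(0))+\int_0^1|(u\circ\Gamma)'(s)|\,ds .$$
Taking expectations and using Lemma 5 on all of $\Omega$ gives $1/6\le(1+2/\rho)\,\mu(\mathcal E)$. This is the claimed bound on $\mu(\mathcal E)$.

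Now let $x$ be within $\ell_p$-distance $\rho$ of a point of $\mathcal E$. Since $\|\cdot\|_p\le\|\cdot\|_2$, there is $b\in\mathcal B$ with $\|x-b\|_p\le2\rho$. By the definition of $\mathcal B$, there is $b'\in\Omega$ with $\|b-b'\|_p\le\rho$ and $\Delta(b,b')>m$. Both $b$ and $b'$ lie within $3\rho$ of $x$. By the triangle inequality, one of $\Delta(x,b)$ and $\Delta(x,b')$ exceeds $m/2$. ∎

## C Proof of Theorem 2

If $p<2$, a perturbation of $\ell_2$-norm at most $\bar\epsilon$ has $\ell_p$-norm at most $\epsilon$. Also $\bar\epsilon n^{-1/2}=\epsilon n^{-1/p}$. So this case follows from the case $p=2$ with budget $\bar\epsilon$.

From now on $p\ge2$. We will use the elementary bound
$$\|w\|_p\le\big(\|w\|_2^2\big)^{1/p}\qquad\text{for }w\in[-1,1]^n.\tag{8}$$

**Choosing the scales.** Write $M=M(D,\epsilon)$ and set
$$\rho=\epsilon/3,\qquad m=2cM,\qquad N=\big\lceil2\min(m,n)^{1/p}/\rho\big\rceil,\qquad t=2/N.$$
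Then
$$t\min(m,n)^{1/p}\le\rho.\tag{9}$$
By (2), $M\le D$, and at least one of $M^{1+1/p}$ and $Mn^{1/p}$ is at most $D\epsilon$. Since $m\le M$, we get $m\min(m,n)^{1/p}\le2cD\epsilon$. Therefore
$$mN\le m+6m\min(m,n)^{1/p}/\epsilon\le14cD.\tag{10}$$

**A path inside one box.** Let $\Lambda:\mathbb R^n\to[0,1]^n$ replace each coordinate by its distance to $2\mathbb Z$. In each coordinate, $\Lambda$ is $1$-Lipschitz and $2$-periodic, with slope $\pm1$ almost everywhere. It sends the uniform law modulo $2$ to the uniform law on the cube.

Let $P$ be uniform on $[0,2)^n$ and $W$ uniform on $[-1,1]^n$, independently. Define
$$\beta(s)=\Lambda(P+sW),\qquad0\le s\le1 .$$
Since $W$ is uniform modulo $2$, the endpoints of $\beta$ are independent. For fixed $s$, the point $P+sW$ modulo $2$ is uniform and independent of $W$. The velocity $\beta'(s)$ is $W$ with sign changes determined by that point. By symmetry, $\beta'(s)$ is uniform on $[-1,1]^n$ and independent of $\beta(s)$. As $\mathbb E|\langle a,W\rangle|\le\|a\|_2/\sqrt3$, the curve $\beta$ is a mixing path.

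**Joining $N$ boxes.** Let $Z$ be uniform on $[0,2)^n$ and independent of $\beta$. For $j=0,\dots,N-1$ and $0\le s\le1$, define
$$Z_j=Z+jt\,(\beta(1)-\beta(0)),\qquad\Gamma\Big(\frac{j+s}N\Big)=\Lambda\big(Z_j+t\beta(s)\big).$$
The pieces join continuously because $Z_j+t\beta(1)=Z_{j+1}+t\beta(0)$.

We check that $\Gamma$ is a mixing path. For fixed $j$ and $s$, the point $Z_j+t\beta(s)$ modulo $2$ is uniform and independent of $\beta$. So the position of $\Gamma$ is uniform on the cube. Its velocity is $Nt\,\beta'(s)=2\beta'(s)$ with sign changes determined by that point. Hence the velocity is uniform on $[-2,2]^n$ and independent of the position, and $\mathbb E|\langle a,\Gamma'\rangle|\le2\|a\|_2/\sqrt3$.

Before $\Lambda$ is applied, the two endpoints differ by $2\beta(1)-2\beta(0)$. Modulo $2$, this difference is uniform and independent of the starting point $Z+t\beta(0)$. So $\Gamma(0)$ and $\Gamma(1)$ are independent.

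**Applying Lemma 2 in each box.** Let $\mathcal B=\{S_\rho>m\}$ and $\mathcal A=[0,1]^n\setminus\overline{\mathcal B}$. Fix $j$. The point $Z_j$ modulo $2$ is independent of $\beta$, so we may condition on its value $z$ without changing the law of $\beta$. Define
$$\phi(w)=\Lambda(z+tw),\qquad w\in[0,1]^n.$$
The $j$-th piece of $\Gamma$ is $\phi\circ\beta$, and $\phi^{-1}(\mathcal A)$ is relatively open in the cube.

Let $w,w'\in\phi^{-1}(\mathcal A)$ satisfy $\|w-w'\|_2\le\sqrt m$. We also have $\|w-w'\|_2^2\le n$. By (8) and (9),
$$\|\phi(w)-\phi(w')\|_p\le t\|w-w'\|_p\le t\min(m,n)^{1/p}\le\rho .$$
Since $\phi(w)\notin\mathcal B$, it follows that $\Delta(\phi(w),\phi(w'))\le m$.

Lemma 2 therefore applies to the predictor $F\circ\phi$, the set $\phi^{-1}(\mathcal A)$ and the path $\beta$, with $r=\sqrt m$. After averaging over $z$, it gives
$$\mathbb E\Big[\Delta\big(\Gamma(\tfrac jN),\Gamma(\tfrac{j+1}N)\big)\,\mathbf 1\{\text{piece }j\text{ lies in }\mathcal A\}\Big]\le2176\,m .$$
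Sum over $j$, and use the triangle inequality for $\Delta$ together with (10):
$$\mathbb E\big[\Delta(\Gamma(0),\Gamma(1))\,\mathbf 1\{\Gamma\subset\mathcal A\}\big]\le2176\,mN\le30464\,cD\le D/6 .$$

**Expanding the susceptible set.** Lemma 3 gives a set $\mathcal E$ of volume at least $\epsilon/(6\epsilon+36)$ on which $S_\epsilon>m/2=cM$. This proves (3).

Now suppose $p<\infty$ and $\epsilon\ge3$, and put $r=\rho^{p/2}\ge1$. By (8), every point of the cube within $\ell_2$-distance $r$ of a point of $\mathcal E$ is within $\ell_p$-distance $\rho$ of it. By Lemma 3, every such point has $S_\epsilon>cM$. Since $\operatorname{vol}(\mathcal E)\ge1/18>\Phi(-2)$, Lemma 1 bounds the volume of the remaining points by
$$\Phi(2-\sqrt{2\pi}\,r)\le\Phi(-r/2)\le\tfrac12e^{-r^2/8}.$$
This proves (4). ∎

## D Proof of Theorem 3

We use the theorem of Ball (1986) that every hyperplane section of a unit cube has volume at most $\sqrt2$. It implies that a sum of $g$ independent uniform variables on $[0,1]$ has density at most $\sqrt{2/g}$.

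**Part 1.** Put $a=(k\bar\epsilon)^{q/(q+1)}$. If $M(k,\epsilon)=k$, any balanced predictor will do. Otherwise $M(k,\epsilon)=\max\{a,k\bar\epsilon n^{-1/q}\}<k$. Let $b=\min\{n,\lceil a\rceil\}$, so that $1\le b\le k$.

We first choose features $z_1,\dots,z_b$, each uniform on $[0,1]$ under a uniform input, such that
$$\sum_{j=1}^b|z_j(x)-z_j(\hat x)|\le2b^{1-1/q}\,\bar\epsilon\qquad\text{whenever }\|x-\hat x\|_p\le\epsilon.\tag{11}$$

For $p\ge2$, take $z_j(x)=x_j$ and apply Hölder's inequality.

For $p<2$, take $b$ disjoint groups of $g=\lfloor n/b\rfloor\ge n/(2b)$ coordinates. Let $z_j$ be the sum over group $j$, passed through its own distribution function. That function is $\sqrt{2/g}$-Lipschitz. The left side of (11) is then at most
$$\sqrt{2/g}\,\|x-\hat x\|_1\le2\sqrt{b/n}\;n^{1-1/p}\epsilon=2\sqrt b\,\bar\epsilon .$$

Now let $\ell=\lceil k/b\rceil\le2k/b$, and define
$$F_{j,i}(x)=\lfloor2z_j(x)+i/\ell\rfloor\bmod2,\qquad1\le j\le b,\quad0\le i<\ell .$$
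Each of these outputs is balanced. Keep any $k$ of them.

The floors are nondecreasing in $z_j$, and Hermite's identity says that $\sum_{i<\ell}\lfloor2z+i/\ell\rfloor=\lfloor2\ell z\rfloor$. So moving one feature from $z$ to $\hat z$ changes at most
$$\big|\lfloor2\ell z\rfloor-\lfloor2\ell\hat z\rfloor\big|<1+2\ell|z-\hat z|$$
outputs. Summing over the features and using (11) gives
$$S_\epsilon(x)<b+8k\bar\epsilon\,b^{-1/q}.$$
We have $b<a+1$. Since $b\ge\min\{n,a\}$ and $k\bar\epsilon a^{-1/q}=a$, we also have $k\bar\epsilon b^{-1/q}\le M(k,\epsilon)$. Hence $S_\epsilon(x)<1+9M(k,\epsilon)$. The claim follows because $S_\epsilon(x)$ is an integer.

**Part 2.** For $p\ge2$, let every output be $\mathbf 1\{x_1>1/2\}$. A label can change only if $|x_1-1/2|\le\epsilon$, which has probability at most $2\epsilon$.

For $p<2$, let every output be $\mathbf 1\{\sum_ix_i>n/2\}$. A label can change only if
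$$\Big|\sum_ix_i-n/2\Big|\le n^{1-1/p}\epsilon=\sqrt n\,\bar\epsilon.\tag{12}$$
By the density bound, this has probability at most $2\sqrt2\,\bar\epsilon$.

**Part 3.** For $2\le p<\infty$, let every output be $\mathbf 1\{x_1+\dots+x_g>g/2\}$. A perturbation moves this sum by at most $g^{1-1/p}\epsilon\le g/4$. So no label can change when all $g$ coordinates exceed $3/4$, an event of probability $4^{-g}$.

For $p<2$, use the predictor from Part 2. By the central limit theorem, the probability that (12) fails tends to $2\Phi(-\sqrt{12}\,\bar\epsilon)$. ∎

## E Proof of Theorem 4

Write $R(x,y)$ for the maximum of $H(F(\hat x),y)$ over all allowed perturbations $\hat x$ of $x$. The triangle inequality gives $R(x,y)\ge S_\epsilon(x)/2$. Let $D_F$ be the diversity of $F$ under the uniform measure. There are two cases.

**Case 1: $D_F\ge D/2$.** By (4), the data point $X$ satisfies
$$S_\epsilon(X)>cM(D_F,\epsilon)\ge cM(D,\epsilon)/2,$$
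except with probability at most $\frac U2\exp(-(\bar\epsilon/3)^q/8)\le\frac12$. Hence $\mathbb E\,R\ge cM(D,\epsilon)/8$.

**Case 2: $D_F<D/2$.** By the maximality in Definition 2, the set
$$\mathcal E=\{(x,x')\in[0,1]^{2n}:\Delta(x,x')\le D_F\}$$
has volume greater than $2/3$. Let $(X,Y)$ and $(X',Y')$ be independent examples, so that $(X,X')$ has density at most $U^2$.

Put $r=\bar\epsilon^{\,q/2}$. The assumption on the budget gives $r^2\ge2+2\log U$. By Lemma 1 in dimension $2n$, the pair $(X,X')$ is within $\ell_2$-distance $r$ of some $(\hat x,\hat x')\in\mathcal E$, except with probability at most $\frac12U^2e^{-\pi r^2}\le\frac16$. By (8), both $\hat x-X$ and $\hat x'-X'$ then have $\ell_q$-norm at most $\bar\epsilon$, and hence $\ell_p$-norm at most $\epsilon$.

With probability at least $\frac13-\frac16$, such a pair exists and $H(Y,Y')\ge D$. On this event,
$$R(X,Y)+R(X',Y')\ge H(Y,Y')-\Delta(\hat x,\hat x')>D/2 .$$
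Taking expectations gives $\mathbb E\,R\ge D/24\ge cM(D,\epsilon)/8$. ∎
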